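# ON THE MEMORY COST OF DESIGN-ADAPTIVE ONLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The online local linear estimator of Kong and Xia (2019) is not design-adaptive. We determine, up to logarithmic factors, how much memory design adaptivity requires. The regression function of $p$ covariates lies in a known Hölder ball of smoothness $\beta$, the error variance is known, and efficiency is measured against the minimax linear risk of the observed design. Let $\gamma=0$ if $\beta\le1$, and $\gamma=\min\{1,(p-1)/(2\beta)\}$ if $\beta>1$. We prove that: (i) at a given point, a one-pass estimator with $O(n^{\gamma}\log^5n)$ bits has efficiency arbitrarily close to one, for every design and every sample size $n$; (ii) with a smaller exponent, every one-pass estimator has polynomially small efficiency, even for Gaussian errors and IID covariates from some distribution that may depend on $n$; (iii) for efficiency at all points, the exact exponent is $\max\{\gamma,p/(2\beta+p)\}$; and (iv) for a slope in a varying coefficient model with a $p$-dimensional index, it is $\min\{1,p/(2\beta)\}$. In particular, when $\beta=2$ and $p\ge5$, design-adaptive estimation of a single function value needs memory proportional to $n$.

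*Key words and phrases:* Design adaptivity, memory constraint, minimax linear estimation, online updating, varying coefficient model.

## 1. Introduction

When observations arrive faster than they can be stored, a smoother must work from a summary that is updated as each observation passes. Following Kong and Xia (2019), we call such estimators ONLINE, and those with access to the whole sample OFFLINE. Much is known about their relative efficiency when the covariates have a regular density. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) studied recursive density estimators, and Kong and Xia (2019) also covered kernel regression and varying coefficient models. Yang and Yao (2023) brought the efficiency close to one by carrying several candidate bandwidths. Zhang and Simon (2022) and Quan and Lin (2024) attained optimal rates for the whole function with nearly minimal memory. Kpotufe and Orabona (2013) allowed arbitrary covariate sequences, for Lipschitz functions and a cumulative loss.

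A main attraction of local linear fitting is that it adapts to the design (Fan (1992, 1993)). Kong and Xia (2019) found that their ONLINE version loses this property: its leading bias involves the design density, and they obtained no general efficiency result for it. That particular bias term disappears if the recursive fit reproduces linear functions exactly; see Vilar-Fernández and Vilar-Fernández (1998) for recursive local polynomials. The underlying question remains. OFFLINE, one can use the minimax linear weights for whatever design was observed, however clustered it is (Donoho (1994); Armstrong and Kolesár (2018); Imbens and Wager (2019)). Can an ONLINE estimator do as well, and what must it store?

We answer this question for known Hölder balls of any smoothness and in any dimension. Polylogarithmic memory suffices at a given point exactly when $p=1$ or $\beta\le1$. In all other cases there is a threshold at $n^{\gamma}$ bits. With logarithmically more, a new estimator is within a factor $1+\epsilon$ of the best OFFLINE linear smoother on every design. With polynomially less, every ONLINE estimator loses a power of $n$ on some design. The exponent involves $p-1$ because fine detail is worth keeping only where the design concentrates near a hypersurface. To our knowledge, neither bound was known.

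Several tools are borrowed. Our summary uses the Space-Saving rule of Metwally, Agrawal and El Abbadi (2005), with the tail guarantee of Berinde et al. (2010), in a hierarchy like that of Cormode et al. (2003). Lemma 1 is related to the bounds of Yomdin (1984) on zero sets of almost polynomial functions. Comparing Taylor polynomials with the size of a cube is standard in Whitney extension theory (Fefferman and Klartag (2009)), and Lemma 2 adapts the duality argument of Donoho (1994). The lower bound cuts the stream into blocks as in Shamir (2014), and uses a trace bound of the kind in Barnes, Han and Özgür (2020). Its testing problem resembles the correlation problem of Hadar et al. (2019).

Section 2 treats estimation at a point, Section 3 the whole function, and Section 4 the varying coefficient model. All proofs follow Section 4.

## 2. Nonparametric Regression at a Point

Let $Y_i=m(X_i)+e_i$ with $X_i\in\Omega=[0,1)^p$. The design $X_1,X_2,\ldots$ is arbitrary, and may be fixed or random. For $\beta>0$, put $k=\lceil\beta\rceil-1$ and $\alpha=\beta-k\in(0,1]$. For $f$ on $R^p$, let
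$$
\|f\|=\max\Big\{\max_{|a|\le k}\sup_y|\partial^af(y)|,\ \max_{|a|=k}\sup_{y\ne y'}\frac{|\partial^af(y)-\partial^af(y')|}{|y-y'|^{\alpha}}\Big\},
$$
and let $\mathcal H=\{f:\|f\|\le1\}$. We assume the following.

(A1) $m\in\mathcal H$, with $\beta$ known.

(A2) Given the design, the $e_i$ are independent, with mean zero and variance at most a known $\sigma^2>0$.

Any other known radius reduces to (A1) by rescaling $Y_i$. The lower bounds take $e_i\sim N(0,\sigma^2)$. Constants $c,C>0$ depend only on $p,\beta,\sigma$, and $C_\epsilon$ also depends on $\epsilon$.

The OFFLINE benchmark at $x\in\Omega$ is the minimax linear risk of the observed design,
$$
R_n(x)=\inf_{w\in R^n}\Big[\sup_{f\in\mathcal H}\Big\{\sum_{i=1}^nw_if(X_i)-f(x)\Big\}^2+\sigma^2|w|^2\Big].\tag{2.1}
$$
It covers Nadaraya-Watson, local polynomial and spline smoothers with any design-dependent tuning. Under Gaussian errors, it is at most $1.25$ times the minimax risk over all estimators (Donoho (1994)). By the Cauchy-Schwarz inequality,
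$$
R_n(x)\ge\frac{g(x)^2}{1+\sigma^{-2}\sum_{i\le n}g(X_i)^2}\qquad\text{for every }g\in\mathcal H.\tag{2.2}
$$

An ONLINE estimator with $S\ge1$ bits has states $M_i=\Phi_i(M_{i-1},X_i,Y_i,\Xi)\in\{0,1\}^S$, and reports a function $\tilde m_n(x)$ of $(M_n,\Xi,x)$. Here $M_0$ is fixed, $\Xi$ is an independent random seed, and the maps are arbitrary measurable functions. Only the state counts as memory. We say that the estimator has *efficiency at least $1/\lambda$ at $x$* if, for every design,
$$
\sup_{m\in\mathcal H}E\big[\{\tilde m_n(x)-m(x)\}^2\mid X_1,\ldots,X_n\big]\le\lambda R_n(x).
$$
Throughout,
$$
\gamma=\begin{cases}0,&\beta\le1,\\ \min\{1,(p-1)/(2\beta)\},&\beta>1.\end{cases}
$$

### 2.1. The ONLINE summary

For $f\in\mathcal H$, define the local scale
$$
h(y)=\max_{|a|\le k}|\partial^af(y)|^{1/(\beta-|a|)}\le1 .
$$
On cubes much smaller than $h(y)$, the function can be small only near a hypersurface.

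**Lemma 1.** *There are constants $\kappa_0,c_1,C_1>0$ with the following property. Let $f\in\mathcal H$, and let $Q$ be a dyadic cube of side $\rho$ containing a point $y$ with $\rho\le\kappa_0h(y)$. For every dyadic $\delta\le\rho$, there is a set of at most $C_1(\rho/\delta)^{p-1}$ dyadic cubes of side $\delta$, outside which*
$$
|f|\ge c_1\delta^\beta\{h(y)/\delta\}^{\alpha}\quad\text{on }Q .
$$
*If $\beta\le1$, this set can be taken empty.*

The summary keeps about this many cubes at each resolution, without knowing where the hypersurface is. It depends on a small constant $\eta$ and a large constant $A$.

*Records.* A record $R$ is a set of observations lying in a dyadic cube of side $\delta_R$, called its cell. We store only the cell and the sums
$$
\sum_{i\in R}X_i^a\quad(|a|\le2k),\qquad \sum_{i\in R}X_i^aY_i\quad(|a|\le k).
$$
Records are merged by adding these sums.

*Tables.* A table has a fixed number of slots. Each slot has a counter, initially zero, and holds at most one record. To insert $R$, merge it into the slot with the same cell, if there is one. Otherwise put it in a slot with the smallest counter, and expel the record held there, if any. In both cases, add $|R|$ to the counter of that slot. Only occupied slots are stored.

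*Sketches.* The sketch of a dyadic cube $Q$ of side $\rho$ has one table for each dyadic $\delta\le\rho$. This table has $2\lceil C_1(\rho/\delta)^{p-1}\rceil$ slots, and its cells have side $\delta$. The $j$th observation received by the sketch enters the table with the largest $\delta\le\rho$ such that
$$
\delta^{2\beta}\le\eta/\{j\log^2(j+1)\}.\tag{2.3}
$$
A record expelled from table $\delta$ is inserted into table $2\delta$, with its cell replaced by the parent cube. Table $\rho$ has only one possible cell, so it never expels. If $\beta\le1$, every observation goes directly into table $\rho$.

*Opening cubes.* The cube $\Omega$ is open from the start. Each observation is sent to the sketches of all open cubes that contain it. An open cube of side $\rho$ opens its $2^p$ children as soon as it has received $\lfloor\eta\rho^{-2\beta}\rfloor$ observations, and it remains open itself. When $x$ is given in advance, we keep only those cubes whose distance from $x$ is at most $A$ times their side.

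The grouping into records depends on the design alone. With search trees for the tables, an update takes a number of operations bounded by a power of $\log n$.

### 2.2. The estimator and its efficiency

Let $V_R\subset R^{|R|}$ consist of the vectors $(P(X_i))_{i\in R}$, where $P$ is a polynomial of degree at most $k$. Let $P_Rf\in V_R$ be given by the Taylor polynomial of $f$ at the centre of the cell. For a constant $C_0$ and all $f\in\mathcal H$,
$$
|(f(X_i))_{i\in R}-P_Rf|\le\Delta_R:=C_0\delta_R^\beta|R|^{1/2}.\tag{2.4}
$$
Write $\mathcal R_\ell$ for the records in the sketches of cubes of side $2^{-\ell}$. The records in each $\mathcal R_\ell$ are disjoint. For $w=(w_R)$ with $w_R\in V_R$, put
$$
T_w=\sum_R\langle w_R,(Y_i)_{i\in R}\rangle,\qquad N(w)=\sum_\ell\Big(\sum_{R\in\mathcal R_\ell}|w_R|^2\Big)^{1/2},
$$
$$
B(w)=\sup_{f\in\mathcal H}\Big|f(x)-\sum_R\langle w_R,P_Rf\rangle\Big|+\sum_R\Delta_R|w_R|.
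$$
All three are functions of the stored quantities. The statistic $T_w$ is linear in the responses, its bias is at most $B(w)$, and its weight vector has Euclidean norm at most $N(w)$. Our estimator is $\tilde m_n(x)=T_w$, where $w$ minimizes $B(w)^2+\sigma^2N(w)^2$. This convex program is solved only when an estimate is requested; we make no claim about its running time or workspace.

**Lemma 2.** *Let $D(f)=\max_\ell\{\sum_{R\in\mathcal R_\ell}(|P_Rf|-\Delta_R)_+^2\}^{1/2}$. Then*
$$
\min_w\{B(w)^2+\sigma^2N(w)^2\}\le V:=\sup_{f\in\mathcal H}\frac{f(x)^2}{1+\sigma^{-2}D(f)^2}.
$$

Comparing $V$ with (2.2) gives the first main result. The data are rounded before entering the summary, as described in Section S4.

**Theorem 1.** *Suppose* (A1) *and* (A2) *hold, and fix $x\in\Omega$ and $\epsilon>0$. For suitable $\eta$ and $A$, the estimator has efficiency at least $1/(1+\epsilon)$ at $x$ for every $n\ge2$, and its state at time $n$ occupies at most $C_\epsilon n^\gamma\log^5n$ bits. It is deterministic, and does not need $n$ in advance.*

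### 2.3. Optimality of the memory exponent

The next result holds even for IID data, and for estimators that know $n$ and $x$.

**Theorem 2.** *Let $p\ge2$, $\beta>1$, $x\in\Omega$, and $e_i\sim N(0,\sigma^2)$. There are $c,\nu>0$ with the following property. For all $n$ and $\lambda\ge1$, and every ONLINE estimator with*
$$
S\le c\lambda^{-\nu}n^{\gamma}
$$
*bits, there are $m\in\mathcal H$ and a distribution $\mu$ on $\Omega$ such that, when the $X_i$ are IID from $\mu$,*
$$
E\{\tilde m_n(x)-m(x)\}^2\ge\lambda\,E R_n(x).
$$

Averaging over designs shows that any fixed positive efficiency needs order $n^\gamma$ bits. With $n^{\gamma-\delta}$ bits, the worst-case efficiency is $O(n^{-\delta/\nu})$. This applies to every updating scheme with a bounded number of $O(\log n)$-bit registers, whatever its weights and bandwidths.

In the proof, the covariates lie on a hyperplane near $x$, and at height $t\asymp n^{-1/2}$ above an unknown half of its sites. Extrapolating to $x$ requires the normal derivative, which an OFFLINE estimator obtains by differencing matched observations. Without matching, oscillations of $m$ of height $t$ and width $t^{1/\beta}$ imitate a slope. There is room for $t^{-(p-1)/\beta}\asymp n^{(p-1)/(2\beta)}$ oscillations, and the estimator must remember a fixed fraction of the sites.

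These designs depend on $n$ and are highly clustered. The theorem does not preclude small memory under one fixed, smooth, positive design density.

## 3. The Whole Regression Function

Suppose now that $x$ is revealed only after the data have passed. We use the same summary and keep all open cubes.

**Theorem 3.** *Let $\gamma^*=\max\{\gamma,p/(2\beta+p)\}$.*

(i) *Under* (A1) *and* (A2)*, for each $\epsilon>0$ and suitable $\eta$, the estimator has efficiency at least $1/(1+\epsilon)$ at every $x\in\Omega$ and every $n\ge2$. It uses at most $C_\epsilon n^{\gamma^*}\log^5n$ bits.*

(ii) *Under Gaussian errors, there are $c,\nu>0$ such that every ONLINE estimator with efficiency at least $1/\lambda$ at all $x\in\Omega$, where $\lambda\ge1$, has $S\ge c\lambda^{-\nu}n^{\gamma^*}$.*

The term $p/(2\beta+p)$ is the cost of describing the estimate under a regular design; compare Zhang and Simon (2022) and Quan and Lin (2024). Adapting to all designs therefore leaves the exponent unchanged if and only if $\beta\le1$ or $\beta\ge p(p-1)/2$.

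Table 1 gives the exponents for $\beta=2$, the order of smoothness that local linear fitting exploits. Under a fixed smooth design, the Nadaraya-Watson efficiency of Kong and Xia (2019) returns to one as $p$ grows. Design adaptivity, in contrast, needs linear memory from $p=5$ onwards.

Table 1. Memory exponents for $\beta=2$.

| $p$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| one point, all designs | 0 | 1/4 | 1/2 | 3/4 | 1 |
| all points, all designs | 1/5 | 1/3 | 1/2 | 3/4 | 1 |
| $p/(2\beta+p)$ | 1/5 | 1/3 | 3/7 | 1/2 | $p/(4+p)$ |

## 4. The Varying Coefficient Model

Let
$$
Y_i=g_1(U_i)x_{i1}+\cdots+g_q(U_i)x_{iq}+e_i,
$$
with $q\ge2$, $U_i\in\Omega$, $x_{i1}=1$, $|x_{il}|\le1$, and $g_1,\ldots,g_q\in\mathcal H$. For the target $g_l(u_0)$, define the minimax linear risk and the efficiency as in Section 2. Constants may now depend on $q$.

**Theorem 4.** *Let $\gamma_v=\min\{1,p/(2\beta)\}$, for any $\beta>0$.*

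(i) *Under* (A2)*, for each $\epsilon>0$, an ONLINE estimator with $C_\epsilon n^{\gamma_v}\log^3n$ bits has efficiency at least $1/(1+\epsilon)$ for all $l$, $u_0$ and $n\ge2$.*

(ii) *Under Gaussian errors, for each $l\ge2$ and $u_0\in\Omega$, the conclusion of Theorem 2 holds for $g_l(u_0)$, with $\gamma_v$ in place of $\gamma$.*

Here polynomial memory is needed even for a scalar index and a single target. When $p=1$ and $\beta=2$, the threshold is $n^{1/4}$.

## Supplementary Materials: Proofs

Taylor's theorem gives, for $f\in\mathcal H$ and $d=|y-y'|$,
$$
h(y')\le C\{h(y)+d\},\tag{S.1}
$$
and, when $|a|\le k$ and $0<d\le h(y)$,
$$
|\partial^af(y')-\partial^af(y)|\le Ch(y)^{\beta-|a|}\{d/h(y)\}^\alpha .\tag{S.2}
$$

### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $h=h(y)$, and let $j$ be the order of a derivative that attains the maximum defining $h$. If $j=0$, then (S.2) gives $|f|\ge h^\beta/2$ on $Q$ for small $\kappa_0$, and no cube need be removed. This covers $\beta\le1$.

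Let $j\ge1$. The symmetric form $D^jf(y)$ has entries of modulus at most $h^{\beta-j}$, with equality for one entry. By equivalence of norms, there is a unit vector $v$ with $|D^jf(y)[v,\ldots,v]|\ge ch^{\beta-j}$. Choose a basis $v_1,\ldots,v_p$ within a small constant distance of $v$, with condition number at most $C$, and put $F(u)=f(y+\sum_lu_lv_l)$.

By multilinearity, every partial derivative of $F$ of order $j$ has modulus at least $ch^{\beta-j}$ at $u=0$. By (S.2), if $\kappa_0$ is small, this remains true with a smaller $c$ on a box of side $C\rho$ that contains the image of $Q$ with a margin of $3\rho$. By Rolle's theorem, each $\partial^bF$ with $|b|<j$ has at most $j$ zeros on any axis-parallel segment in the box.

Divide the box into closed grid cubes of side $\delta$. Call a cube bad if some $\partial^bF$ with $|b|<j$ vanishes somewhere in it, and take such a $b$ of maximal order. None of the first derivatives of $\partial^bF$ vanishes in that cube. Thus $\partial^bF$ is monotone in each coordinate there, and takes its extreme values at vertices. The edges form a connected set, so $\partial^bF$ vanishes on an edge. There are at most $C(\rho/\delta)^{p-1}$ grid lines, each carrying at most $C$ such zeros. Hence there are at most $C(\rho/\delta)^{p-1}$ bad cubes.

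Suppose $u$ is in the image of $Q$ but not in a bad cube or a neighbour of one. Then none of $F,\partial_1F,\ldots,\partial_1^jF$ vanishes on the segment of half-length $\delta$ through $u$ in the first coordinate direction. If a function $\phi$ has no zero on an interval and $|\phi'|\ge L$ there, then $|\phi|\ge Ls$ at distance at least $s$ from the endpoints. Applying this $j$ times with $s=\delta/j$ gives
$$
|F(u)|\ge ch^{\beta-j}(\delta/j)^j\ge c_1\delta^\beta(h/\delta)^\alpha .
$$
In the original coordinates, the bad cubes and their neighbours meet at most $C_1(\rho/\delta)^{p-1}$ dyadic cubes of side $\delta$. ∎

**Proof of Lemma 2.** The norm dual to $N$ is $N^*(\xi)=\max_\ell(\sum_{R\in\mathcal R_\ell}|\xi_R|^2)^{1/2}$. The set
$$
\mathcal K=\{(f(x),(P_Rf-u_R)_R):\ f\in\mathcal H,\ u_R\in V_R,\ |u_R|\le\Delta_R\}
$$
is convex and symmetric, and $B(w)=\sup_{(\theta,\xi)\in\mathcal K}(\theta-\langle w,\xi\rangle)$. A point $(\theta,\xi)\in\mathcal K$ arising from $f$ has $N^*(\xi)\ge D(f)$. Therefore
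$$
\theta\le G(\xi):=V^{1/2}\{1+\sigma^{-2}N^*(\xi)^2\}^{1/2}\quad\text{on }\mathcal K.
$$
Separate $\mathcal K$ from the open convex set $\{\theta>G(\xi)\}$. Since $G$ is finite everywhere, the separating hyperplane is not vertical. We obtain $b$ and $w$ such that $\theta\le b+\langle w,\xi\rangle$ on $\mathcal K$, and $b+\langle w,\xi\rangle\le G(\xi)$ for all $\xi$.

The first inequality gives $0\le B(w)\le b$. The second gives $b+\sigma N(w)\tau\le\{V(1+\tau^2)\}^{1/2}$ for all $\tau\ge0$. Hence $b^2+\sigma^2N(w)^2\le V$. ∎

### S2. The accuracy of a sketch

**Lemma 3** (cf. Berinde et al. (2010)). *Consider a table with $K$ slots, and any set $\mathcal G$ of at most $K/2$ cells. The number of observations expelled is at most twice the number inserted outside $\mathcal G$.*

**Proof.** Let $c_*$ be the smallest counter; it never decreases. Let $n_z$ be the number of observations inserted with cell $z$. Three facts follow by induction over the insertions.

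- The counters sum to $\sum_zn_z$.
- Each counter exceeds the size of its record by at most $c_*$.
- If $z$ holds a slot, then $n_z$ is at most its counter. Otherwise $n_z\le c_*$.

By the first two, at most $Kc_*$ observations have been expelled. By the first and third, $\sum_zn_z\ge\sum_{z\in\mathcal G}n_z+(K-|\mathcal G|)c_*$. Thus $Kc_*\le2\sum_{z\notin\mathcal G}n_z$. ∎

Let $I_Q$ index the observations received by the sketch of $Q$. For $i\in I_Q$, let $\delta_i$ be the side of the cell that currently holds $i$.

**Lemma 4.** *Let $f\in\mathcal H$ and $\kappa\le\kappa_0$. If $Q$ has side $\rho$ and contains a point $y$ with $\rho\le\kappa h(y)$, then*
$$
\sum_{i\in I_Q}\delta_i^{2\beta}\le C\eta+C\kappa^{2\alpha}\sum_{i\in I_Q}f(X_i)^2 .
$$

**Proof.** If $\beta\le1$, then $\delta_i=\rho$, and Lemma 1 with $\delta=\rho$ gives the claim.

Let $\beta>1$. By (2.3), the observations that were never expelled contribute at most $C\eta$. Every other observation has $\delta_i=2\delta$, where $\delta<\rho$ is the last table that expelled it. An observation enters each table at most once. By Lemmas 1 and 3, the number expelled from table $\delta$ is at most
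$$
2c_1^{-2}\delta^{-2\beta}\{\delta/h(y)\}^{2\alpha}\sum_{i\in I_Q}f(X_i)^2 .
$$
Multiply by $(2\delta)^{2\beta}$ and sum over dyadic $\delta<\rho$. ∎

### S3. Cutting off a function at almost no cost

Lemma 4 says nothing about regions where $h$ is small. The next lemma removes those regions, while increasing the norm by an arbitrarily small amount.

**Lemma 5.** *For each $\epsilon>0$ there is $A_0\ge1$, depending only on $\epsilon,p,\beta$, with the following property. If $f\in\mathcal H$ and $f(x)\ne0$, there is a function $g$ with $\|g\|\le1+\epsilon$, $g(x)=f(x)$ and $|g|\le|f|$, which vanishes outside*
$$
Z=\{y:\ |y-x|\le A_0h(x),\ h(y)\ge h(x)/A_0\}.
$$

**Proof.** We use the regularized distance (Stein (1970), Chapter VI, Theorem 2). For a closed set $E$ in Euclidean space, there is a function that is smooth off $E$ and comparable to $\operatorname{dist}(\cdot,E)$, and whose derivatives of order $j$ are at most $C_j\operatorname{dist}(\cdot,E)^{1-j}$. The constants do not depend on $E$.

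Take $E=\{(y,s):s\ge h(y)\}\subset R^{p+1}$. By (S.1), the distance from $(y,0)$ to $E$ is comparable to $h(y)$. Evaluating the regularized distance at $(y,0)$ gives a Lipschitz function $H_1\asymp h$, smooth where it is positive, with $|\partial^bH_1|\le CH_1^{1-|b|}$ for $|b|\le k+1$. The function $H_2(y)=\{h(x)^2+|y-x|^2\}^{1/2}$ satisfies the same derivative bounds, and $H_2\ge ch$ by (S.1).

Fix a smooth $\phi:R\to[0,1]$ supported in $(-1,1)$, with $\phi(0)=1$. For $\Lambda\ge1$, put
$$
\chi(y)=\prod_{j=1}^2\phi\Big(\Lambda^{-1}\log\frac{H_j(y)}{H_j(x)}\Big),
$$
with $\chi=0$ where $h=0$, and let $g=\chi f$. Then $\chi$ is smooth, and $g$ has all the stated properties except possibly the norm bound, with $A_0=Ce^\Lambda$.

By the chain rule, $|\partial^b\chi|\le C\Lambda^{-1}h^{-|b|}$ for $1\le|b|\le k+1$. Let $d=|y-y'|$, and label the points so that $h(y')\le h(y)$. If $h(y')>0$, the Lipschitz property of $H_1$ and $H_2$ gives
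$$
|\chi(y)-\chi(y')|\le C\Lambda^{-1}\log\{1+Cd/h(y')\}\le C\Lambda^{-1}\{d/h(y')\}^\alpha.\tag{S.3}
$$

Write $\partial^ag=\chi\partial^af+E_a$. By Leibniz's rule, $|E_a|\le C\Lambda^{-1}h^{\beta-|a|}$. Hence $|\partial^ag|\le1+C/\Lambda$ for $|a|\le k$.

Now let $|a|=k$. Since $|\partial^af(y')|\le h(y')^\alpha$, (S.3) yields
$$
|(\chi\partial^af)(y)-(\chi\partial^af)(y')|\le|\partial^af(y)-\partial^af(y')|+|\chi(y)-\chi(y')|\,h(y')^\alpha\le(1+C/\Lambda)d^\alpha.
$$
The last term in the middle expression is zero if $h(y')=0$.

The terms of $E_a$ involve derivatives of $f$ of order less than $k$, so $|\nabla E_a|\le C\Lambda^{-1}h^{\alpha-1}$ where $h>0$. If $d\le ch(y)$ for a small $c$, then $h\ge ch(y)$ along the segment from $y$ to $y'$, by (S.1). The gradient bound then gives $|E_a(y)-E_a(y')|\le C\Lambda^{-1}d^\alpha$. If $d>ch(y)$, the same inequality follows from $|E_a|\le C\Lambda^{-1}h^\alpha$.

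Thus $\|g\|\le1+C/\Lambda$. Take $\Lambda$ large. ∎

### S4. Proofs of Theorem 1 and Theorem 3(i)

**Efficiency.** Take $A_0$ from Lemma 5. Let $\kappa\le\min(\kappa_0,1)$ be chosen below, and put $A=2A_0^2/\kappa$.

Fix $f\in\mathcal H$ with $f(x)\ne0$, and take $g$ and $Z$ from Lemma 5. Choose $\rho=2^{-\ell}$ with
$$
\kappa h(x)/(2A_0)<\rho\le\kappa h(x)/A_0 .
$$
Let $\mathcal Q$ be the dyadic cubes of side $\rho$ in $\Omega$ that meet $Z$. Each is within distance $A\rho$ of $x$, so it and its ancestors are kept in both versions of the summary. There are at most $N_0=(2A+2)^p$ such cubes, and each satisfies the hypothesis of Lemma 4.

An observation that falls in $Q\in\mathcal Q$ while $Q$ is closed is among the first $\lfloor\eta\rho'^{-2\beta}\rfloor$ received by the smallest open ancestor, of side $\rho'>\rho$. Summing over $\rho'$, the sketch of $Q$ misses at most $C\eta\rho^{-2\beta}$ observations. This includes the case where $Q$ is still closed. On $Z$ we have $|g|\le h^\beta\le C(A\rho)^\beta$, by (S.1). So the missed observations contribute at most $CN_0A^{2\beta}\eta$ to $\sum_ig(X_i)^2$.

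Let $F^2=\sum_{Q\in\mathcal Q}\sum_{i\in I_Q}f(X_i)^2$. By (2.4), each record satisfies
$$
|(f(X_i))_{i\in R}|\le(|P_Rf|-\Delta_R)_++2\Delta_R .
$$
The triangle inequality and Lemma 4 give
$$
F\le D(f)+2C_0\Big(\sum_{Q\in\mathcal Q}\sum_{i\in I_Q}\delta_i^{2\beta}\Big)^{1/2}\le D(f)+C(N_0\eta)^{1/2}+C\kappa^\alpha F .
$$
Choose first $\kappa$ so that $C\kappa^\alpha\le\epsilon/(1+\epsilon)$, and then $\eta$ small. Neither choice depends on $f$, $x$, $n$ or the design. Since $|g|\le|f|$ and $g=0$ off $Z$, we obtain
$$
\Big\{\sum_{i\le n}g(X_i)^2\Big\}^{1/2}\le(1+\epsilon)D(f)+\epsilon\sigma .\tag{S.4}
$$
Applying (2.2) to $g/(1+\epsilon)$ gives
$$
R_n(x)\ge\frac{f(x)^2}{(1+\epsilon)^2+\{(1+\epsilon)D(f)/\sigma+\epsilon\}^2}\ge\frac{f(x)^2}{(1+2\epsilon)^2\{1+\sigma^{-2}D(f)^2\}} .
$$
Hence $V\le(1+2\epsilon)^2R_n(x)$. By Lemma 2, the risk of $\tilde m_n(x)$ is at most $V$.

**Rounding.** Let $\eta'\in(0,1)$, and let $s_i$ be the largest power of two with $s_i^{\min(\beta,1)}\le\eta'/i$. Round the coordinates of $X_i$ down to multiples of $s_i$. Truncate $Y_i$ to $[-1/s_i,1/s_i]$, and round it likewise. Truncation does not increase the variance, and moves the mean by at most $(1+\sigma^2)s_i$. The rounded data therefore satisfy
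$$
\tilde Y_i=m(\tilde X_i)+\tilde e_i+r_i,
$$
where the $\tilde e_i$ satisfy (A2) and $|r_i|\le C\eta'/i$.

The $r_i$ change a linear estimator by at most $C\eta'$ times the norm of its weights, and for our estimator that norm is at most $V^{1/2}/\sigma$. Also $|f(\tilde X_i)-f(X_i)|\le C\eta'/i$ for $f\in\mathcal H$. By (2.1), rounding the design thus multiplies $R_n(x)^{1/2}$ by at most $1+C\eta'$. Taking $\eta'$ small and renaming $\epsilon$ proves the efficiency claims. Every stored sum, counter and cell address now takes at most $C_\epsilon\log n$ bits.

**Memory.** Open cubes have at most $C_\epsilon\log n$ different sides. For each side there are at most $n$ records in total, which settles the case $\gamma=1$.

Let $\gamma<1$. A sketch of side $\rho$ that has received $n_Q$ observations uses at most $C_\epsilon\log n$ tables. By (2.3), each holds at most $C_\epsilon\{1+(n_Q\rho^{2\beta}\log^2n)^\gamma\}$ records. When $x$ is given, at most $C_\epsilon$ cubes of each side are kept. This gives $C_\epsilon n^\gamma\log^4n$ records, and proves Theorem 1.

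When all cubes are kept, the opening rule shows that the number of open cubes of side $\rho$ is at most $C_\epsilon L_\rho$, where $L_\rho=\min(\rho^{-p},n\rho^{2\beta})$. Their counts $n_Q$ sum to at most $n$. By concavity, they hold at most
$$
C_\epsilon L_\rho^{1-\gamma}(n\rho^{2\beta})^\gamma\log^3n
$$
records. Put $\rho_*=n^{-1/(2\beta+p)}$. For $\rho\le\rho_*$, the product $L_\rho^{1-\gamma}(n\rho^{2\beta})^\gamma$ equals $n\rho^{2\beta}\le n^{p/(2\beta+p)}$. On $[\rho_*,1]$ it is a constant times a power of $\rho$, with endpoint values $n^{p/(2\beta+p)}$ and $n^\gamma$. It is therefore at most $n^{\gamma^*}$. Summing over $\rho$ proves Theorem 3(i). ∎

### S5. A testing problem

Let $z\in\{-1,1\}^K$. At step $i$, an algorithm with $S$ bits sees $(J_i,z_{J_i},J_i',W_i)$. The indices are independent and uniform on $\{1,\ldots,K\}$, and $W_i=\theta z_{J_i'}+N(0,1)$ with independent noise. Let $P_{\theta,z}$ be the law of $(M_n,\Xi)$, and let KL denote Kullback-Leibler divergence.

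**Lemma 6.** *If $S\le K\le n$ and $n\theta^2(S/K)^{1/2}\le1/2$, then*
$$
2^{-K}\sum_z\mathrm{KL}(P_{\theta,z}\,\|\,P_{0,z})\le C\{n\theta^2+(n\theta^2)^2\}(S/K)^{1/2}.
$$

**Proof.** Condition on $\Xi$. Put $T=\lceil(SK)^{1/2}\rceil$, so that $T\le K$, $T^2\le4SK$ and $T\theta^2\le1$. Cut the stream into at most $2n/T$ blocks of length at most $T$. Given $z$, the states at the ends of the blocks form a Markov chain. By the chain rule and convexity, the divergence is at most a sum over blocks. Each term is the expectation, over the indices in the block, of the largest conditional divergence among the $2^S$ possible initial states.

Fix a block, its indices, and an initial state $\omega$. Let $\zeta=(z_{J_i'})_i$ and $W=(W_i)_i$. The final state $M$ is a function of $W$ with at most $2^S$ values. This function depends on $z$ only through the revealed signs $z_{J_i}$. With expectations under $W\sim N(0,I)$, put
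$$
\Gamma_\omega=E\{E(W\mid M)E(W\mid M)^\top\}.
$$
Then $0\preceq\Gamma_\omega\preceq I$. For an event of probability $\pi$, Jensen's inequality applied to the Gaussian moment generating function bounds the squared norm of the conditional mean of $W$ by $2\log(1/\pi)$. Hence $\operatorname{tr}\Gamma_\omega\le2S\log2$.

The likelihood ratio of $W$ is $L=\exp(\theta\zeta^\top W-\theta^2|\zeta|^2/2)$, and
$$
E(L-1-\theta\zeta^\top W)^2=e^{\theta^2|\zeta|^2}-1-\theta^2|\zeta|^2\le T^2\theta^4 .
$$
Bounding KL by the chi-squared divergence, the conditional divergence of $M$ is at most
$$
E\{E(L\mid M)-1\}^2\le2\theta^2\zeta^\top\Gamma_\omega\zeta+2T^2\theta^4.\tag{S.5}
$$

Now let $z$ be uniform. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps those positions $i$ for which $J_i'$ equals some other index in the block, of either kind. Then $E|\zeta'|^2\le2T^2/K\le8S$. Given the indices and the revealed signs, all the matrices $\Gamma_\omega$ are fixed, and the nonzero entries of $\zeta''$ are independent uniform signs.

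With an independent $G\sim N(0,I)$, and using $\cosh s\le e^{s^2/2}$,
$$
Ee^{\zeta''^\top\Gamma_\omega\zeta''/4}=Ee^{G^\top\Gamma_\omega^{1/2}\zeta''/\sqrt2}\le Ee^{G^\top\Gamma_\omega G/4}=\det(I-\Gamma_\omega/2)^{-1/2}\le e^{\operatorname{tr}\Gamma_\omega/2}\le2^S .
$$
Summing over the $2^S$ initial states and using Jensen's inequality gives $E\max_\omega\zeta''^\top\Gamma_\omega\zeta''\le8S\log2$. Therefore $E\max_\omega\zeta^\top\Gamma_\omega\zeta\le CS$.

By (S.5), the total divergence is at most $C(n/T)(\theta^2S+T^2\theta^4)$. Since $K\le n$, this is the stated bound. ∎

### S6. Proof of Theorem 2

After a translation and coordinate reflections, we may assume that $x=0$ and $[0,1/4]^p\subset\Omega$. Write points as $(u,v)\in R^{p-1}\times R$, and put
$$
\tau=\min(\beta-1,1),\qquad\rho=\lambda^{-1/(2\tau)}/8,\qquad t=(\lambda/n)^{1/2},\qquad s=t^{1/\beta}.
$$
Then $(\rho/s)^{p-1}\ge c\lambda^{-\nu_0}n^\gamma$, where $\nu_0=(p-1)\{1/(2\tau)+1/(2\beta)\}$. Take $\nu=\nu_0+4$. Since $S\ge1$, the hypothesis of the theorem with small $c$ implies $\rho\ge2s$. In particular, $t\le s\le\rho$.

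Choose $2K$ distinct points $u_{j,\varsigma}$, with $1\le j\le K$ and $\varsigma=\pm1$, from the grid of mesh $s$ in $[s,\rho]^{p-1}$. We can do so with
$$
c\lambda^{-\nu_0}n^\gamma\le K\le n/2 .
$$
For $z\in\{-1,1\}^K$, let $\mu_z$ give mass $1/3$, spread uniformly, to each of three sets:

- the anchor $(0,\rho)$;
- the lower sites $(u_{j,\varsigma},\rho)$;
- the upper sites $(u_{j,z_j},\rho+t)$.

**The OFFLINE risk.** Call an observation at $(u_{j,z_j},\rho+t)$ and one at $(u_{j,z_j},\rho)$ a matched pair. In each group of $2K$ observations, each $j$ yields a matched pair with probability at least $(1-e^{-1/3})(1-e^{-1/6})$. So the largest number of disjoint matched pairs has mean at least $cn$. It changes by at most one when one observation changes. By the bounded differences inequality, except with probability $Ce^{-cn}$, there are at least $cn$ disjoint pairs and at least $cn$ observations at the anchor.

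On this event, estimate $m(0)$ by the mean response at the anchor, minus $\rho/t$ times the mean upper-minus-lower difference over the pairs. For $m\in\mathcal H$, the derivative $\partial_vm$ is Hölder continuous of order $\tau$, and all sites are within $C\rho$ of the origin. The bias is thus at most $C\rho^{1+\tau}$. The variance is at most $C\rho^2/(nt^2)$. Off this event, we use $R_n(0)\le1$ and $e^{-cn}\le C\rho^2/(nt^2)$. Hence, for every $z$,
$$
ER_n(0)\le C\rho^2/\lambda.\tag{S.6}
$$

**The ONLINE risk.** Let $\psi$ be smooth and compactly supported, with $\psi=1$ on $[0,1/4]^p$. Let $\phi$ be smooth and supported in $\{|u|<1/2\}$, with $\phi(0)=1$. Define
$$
m_z(u,v)=c_0\psi(u,v)\Big\{\rho-v+t\sum_{j,\varsigma}\varsigma z_j\,\phi\Big(\frac{u-u_{j,\varsigma}}s\Big)\Big\}.
$$
The bumps have disjoint supports and $t=s^\beta$, so $m_z\in\mathcal H$ for a small constant $c_0$. We have $m_z(0)=c_0\rho$. Also, $m_z$ vanishes at the anchor and at all upper sites, and equals $c_0t\varsigma z_j$ at $(u_{j,\varsigma},\rho)$.

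An observation from $(\mu_z,m_z)$ can be generated from one step of the problem in Section S5, with $\theta=c_0t/\sigma$. Use the seed to choose one of the three sets and a uniform sign $\varsigma$.

- For a lower site, report $(u_{J',\varsigma},\rho)$ with response $\sigma\varsigma W$.
- For an upper site, report $(u_{J,z_J},\rho+t)$ with fresh noise as the response.
- For the anchor, report $(0,\rho)$ with fresh noise as the response.

When $\theta=0$, the same rule generates an observation from $(\mu_z,0)$.

Here $n\theta^2=c_0^2\lambda/\sigma^2$ and $S\le cK\lambda^{-4}$, where $c$ can be made as small as we wish. By Lemma 6 and Pinsker's inequality, there is a $z$ for which $P_{\theta,z}$ and $P_{0,z}$ are within $1/2$ in total variation. The two target values differ by $c_0\rho$. So under $\mu_z$, the risk is at least $c_0^2\rho^2/8$ for one of $m=0$ and $m=m_z$.

With (S.6), the ratio of the risks is at least $c\lambda$. Replacing $\lambda$ by a constant multiple completes the proof. ∎

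### S7. Proof of Theorem 3(ii)

When $\gamma>0$, Theorem 2 applied with $2\lambda$ gives $S\ge c\lambda^{-\nu}n^\gamma$. It remains to prove the bound with exponent $p/(2\beta+p)$, and we may assume that $n$ is large.

Divide $\Omega$ into cubes of side comparable to $n^{-1/(2\beta+p)}$. Place a regular grid of $(k+1)^p$ points in each cube, and share the observations as equally as possible among all these points. Interpolating the mean responses within each cube shows that $R_n(x)\le Cn^{-2\beta/(2\beta+p)}$ for all $x$. On this design, the integrated risk of the ONLINE estimator is therefore at most $C\lambda n^{-2\beta/(2\beta+p)}$.

Now divide $\Omega$ into $L$ equal cubes, with $16S\le L\le CS$. Let $m\in\mathcal H$ be a sum of bumps of height $cL^{-\beta/p}$, one in each cube, with independent uniform signs. Given $\Xi$, the estimator can report at most $2^S$ functions.

Fix one such function. By Hoeffding's inequality, except with probability $e^{-L/8}$, its inner products with at least $L/4$ of the signed bumps are nonpositive. Its squared $L^2$ distance from $m$ is then at least $cL^{-2\beta/p}$. Since $2^Se^{-L/8}\le1/2$, the average integrated risk is at least $cS^{-2\beta/p}$.

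Comparing the two bounds gives $S\ge c\lambda^{-p/(2\beta)}n^{p/(2\beta+p)}$. ∎

### S8. Proof of Theorem 4

(i) Assign observation $i$ to the dyadic cell containing $U_i$ with the largest side $\delta\le1$ that satisfies (2.3) for $j=i$. Keep one record for each occupied cell. There are at most $\min\{n,C_\epsilon(n\log^2n)^{p/(2\beta)}\}$ records.

Let $V_R$ be spanned by the vectors $(x_{il}U_i^a)_{i\in R}$ with $l\le q$ and $|a|\le k$. Store their inner products with each other and with the responses. Define $P_R$ by Taylor expansion of each coefficient function. Then (2.4) holds for the vector of mean responses, with $qC_0$ in place of $C_0$.

Inequality (2.2) and Lemma 2 hold with the same proofs, where all records now form a single family $\mathcal R_0$. Since $\sum_R\Delta_R^2\le C\eta$, the vector of mean responses has norm at most $D+C\eta^{1/2}$. For small $\eta$, this is (S.4), with no cut-off needed. The efficiency bound follows as in Section S4, and so does the rounding, now applied also to the $x_{il}$.

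(ii) Take $l=2$ and $u_0=0$, and set $x_{il}=0$ for $l>2$. Repeat Section S6 with $\tau=\min(\beta,1)$, with sites $u_{j,\varsigma}\in[s,\rho]^p$, and with $p$ in place of $p-1$. In the coordinates $(U,x_2)$, the anchor is $(0,0)$, the lower sites are $(u_{j,\varsigma},0)$, and the upper sites are $(u_{j,z_j},t)$. Note that $t=s^\beta<1$.

The mean difference over matched pairs, divided by $t$, estimates $g_2(0)$ with bias at most $C\rho^\tau$ and variance at most $C/(nt^2)$. The expected OFFLINE risk is thus at most $C/\lambda$.

Compare $g_1=g_2=0$ with
$$
g_1(u)=c_0t\sum_{j,\varsigma}\varsigma z_j\,\phi\{(u-u_{j,\varsigma})/s\},\qquad g_2(u)=-c_0\psi(u).
$$
The mean responses at the sites are those of Section S6, and the two targets differ by $c_0$. Lemma 6 gives an ONLINE risk of at least $c_0^2/8$, and the claim follows as before. ∎
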